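# An Obstruction to Consistent Smoothing of Piecewise Affine P-Functions, with Consequences for Gap Functions

Claude

*Autonomous unpublished manuscript*

We ask whether a nonsmooth variational inequality problem on a box can be smoothed without losing the $P_0$-property. We construct a piecewise linear uniform $P$-function on $\mathbb R^7$, containing three absolute values, for which no smoothing by $P_0$-functions is gradient consistent or is obtained by smoothing each absolute value. More generally, we consider affine mappings plus linear combinations of absolute values of affine functions. All uniform $P$-functions with a given pattern of kinks admit such a smoothing if and only if the kinks through each point have linearly independent normals. In that case, the standard convex smoothings give D-gap error bounds whose constants do not depend on the small smoothing parameter. With dependent kinks, we find two fixed complementarity problems, built on one mapping, such that every gradient consistent smoothing gives at least one of them an asymptotically stationary sequence converging to a nonsolution.

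## 1. Introduction

Many equilibrium models of networks, mechanics, and economics take the form of a variational inequality problem (VIP) [1]. Given a nonempty closed convex set $K\subset\mathbb R^n$ and a mapping $F:\mathbb R^n\to\mathbb R^n$, the problem $\mathrm{VIP}(F,K)$ asks for $x\in K$ with

$$\langle F(x),y-x\rangle\ge0,\quad\forall y\in K.\tag{1}$$

We are concerned with the case where $K$ is a box, that is, a product of closed intervals. If $K$ is a translated orthant, (1) is a complementarity problem.

The regularized gap function of Fukushima [2] and the D-gap function of [3, 4] are

$$G_\alpha(x)=\max_{y\in K}\Big\{\langle F(x),x-y\rangle-\frac\alpha2\|x-y\|^2\Big\},\qquad H=G_\alpha-G_\gamma,\tag{2}$$

where $0<\alpha<\gamma$ are fixed. Zhang, Liu, and Wei [5] used generalized versions of them to study error bounds for set-valued mixed problems and a descent method for general VIPs, under strong monotonicity or positive definiteness. On a box, monotonicity is not needed: Kanzow and Fukushima [6] showed that a stationary point of $H$ solves (1) if the Jacobian of $F$ there is a $P$-matrix.

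For nonsmooth $F$, one may work with generalized derivatives of $H$, as in [7]. The other standard approach replaces $F$ by smooth mappings $F_\mu\to F$ [8–10]. Two properties are then wanted. The Jacobians of $F_\mu$ should be $P_0$-matrices, so that regularized Newton systems are solvable and stationary points of the regularized merit function are solutions. They should also approach generalized Jacobians of $F$, which is called gradient consistency [11, 12]. The preliminaries of [5] define both $P_0$-functions and smoothing approximations but do not bring them together. This suggests the question whether the two properties can be had at once.

For monotone locally Lipschitz mappings they can, by convolution. The kinks introduced by the box constraints are also harmless [10, 13]. Less is known about kinks in a nonmonotone $F$ itself. Song, Gowda, and Ravindran [14] characterized nonsmooth $P_0$-functions by limiting Jacobians, and Kummer [15] gave a piecewise linear homeomorphism whose Clarke Jacobian contains a singular matrix. Such an example shows that averages of good Jacobians can be bad. It leaves open whether a well-chosen smoothing can avoid the bad averages.

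We show that in general it cannot, and we identify the cause for mappings built from absolute values of affine functions.

1. There is a piecewise linear uniform $P$-function with three absolute values such that every gradient consistent smoothing, and every smoothing of the individual absolute values, loses the $P_0$-property. A small fixed Tikhonov term does not restore it (Theorem 10).
2. A pattern of kinks allows this phenomenon, in some dimension, exactly when the kinks through some point have linearly dependent normals (Theorem 12).
3. With independent kinks and the standard convex smoothings, the gradient of the smoothed D-gap function bounds the error up to $O(\mu)$ (Theorem 14). For the mapping of Theorem 10, every gradient consistent smoothing loses this bound on one of two fixed problems, although the unsmoothed function satisfies it off the kinks (Theorem 16).

The independence condition is the linear independence kink qualification of Griewank and Walther [16]. Its sufficiency follows from the familiar multilinearity of minors. The main contribution is its necessity. The general idea that smoothing can be obstructed because limiting tangent planes cannot be filled in by admissible ones goes back to the theory of transverse fields [17].

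## 2. Preliminaries

Vectors carry the Euclidean norm and matrices the Frobenius norm. The rows of the Jacobian $\nabla F(x)$ are the gradients of the components of $F$. We write $\mathbf 1$ for the vector of ones.

A square matrix is a *$P$-matrix* (*$P_0$-matrix*) if all its principal minors are positive (nonnegative). A mapping $F$ is a *$P_0$-function* if for all $x\ne x'$ there is $i$ with $x_i\ne x_i'$ and $(x_i-x_i')(F_i(x)-F_i(x'))\ge0$. It is a *uniform $P$-function* if, for some $\beta>0$,

$$\max_i\,(x_i-x_i')(F_i(x)-F_i(x'))\ge\beta\|x-x'\|^2,\quad\forall x,x'.\tag{3}$$

A *kink pattern* is a list $a=(a_1,\dots,a_m)$ of nonconstant affine functions on $\mathbb R^p$ with distinct zero sets. It is *independent* if, at every point, the gradients of those $a_i$ that vanish there are linearly independent. A mapping $F:\mathbb R^n\to\mathbb R^n$ *has pattern $a$* if it is given as

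$$F(x)=Mx+q+\sum_{i=1}^m b_i\,|a_i(\Lambda x)|,\tag{4}$$

where $\Lambda:\mathbb R^n\to\mathbb R^p$ is affine and onto. The dimension $n\ge p$, the matrix $M$, and the vectors $q,b_i$ are arbitrary. For $t\in\mathbb R^m$ put

$$J(t)=M+\sum_{i=1}^m t_i\,b_i\,\nabla(a_i\circ\Lambda)^T.\tag{5}$$

Each summand has rank at most one, so every minor of $J(t)$ is affine in each $t_i$ separately. A vector $t\in\{-1,1\}^m$ is *attained* if it is the sign vector of $a(w)$ for some $w\in\mathbb R^p$.

A *smoothing* of $F$ is a family of $C^1$ mappings $F_\mu$, $\mu>0$, that converges to $F$ locally uniformly as $\mu\downarrow0$. Let $\partial_CF(x)$ be the set of matrices whose $i$th row lies in the Clarke subdifferential of $F_i$ at $x$, for each $i$. We use three classes of smoothings.

(S1) A smoothing is *consistent* if

$$\operatorname{dist}\big(\nabla F_{\mu_k}(x^k),\partial_CF(x)\big)\to0\quad\text{whenever }x^k\to x,\ \mu_k\downarrow0.\tag{6}$$

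(S2) A smoothing of (4) is *termwise* if the $i$th absolute value is replaced by a function $\theta_{i,\mu}\in C^1(\mathbb R)$ that tends to $|\cdot|$ locally uniformly. Nothing else is assumed about $\theta_{i,\mu}$.

(S3) A termwise smoothing is *standard* if each $\theta_{i,\mu}$ is convex and $\big|\theta_{i,\mu}(s)-|s|\big|\le\mu$ for all $s$. An example is $\sqrt{s^2+\mu^2}$. Convexity then gives

$$|\theta_{i,\mu}'|\le1,\qquad|\theta_{i,\mu}'(s)-\operatorname{sgn}s|\le2\mu/|s|\quad(s\ne0).\tag{7}$$

Condition (6) is the gradient consistency of [11, 12], required only as an inclusion and only componentwise. It holds for convolution with a mollifier. The Jacobian consistency of [9] requires (6) only for constant sequences $x^k=x$; we make no claim about nontermwise smoothings that have only this weaker property.

The following known results will be used.

**Lemma 1** (see [1, 18]). *A matrix $M$ is a $P$-matrix if and only if $\max_iv_i(Mv)_i>0$ for all $v\ne0$. If $M$ is a $P_0$-matrix and $\varepsilon>0$, then $M+\varepsilon I$ is a $P$-matrix. A $C^1$ mapping on $\mathbb R^n$ is a $P_0$-function if and only if all its Jacobians are $P_0$-matrices.*

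**Lemma 2** (see [19]). *Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and piecewise affine with finitely many pieces. If the matrix of every piece is a $P$-matrix, then $F$ is injective.*

**Lemma 3** (see [1]). *Let $F$ be continuous on $K$. If $K$ is compact, then (1) has a solution. If $K$ is a box and $F$ is a uniform $P$-function, then (1) has exactly one solution.*

**Lemma 4** (see [4, 6]). *Let $K$ be a box, let $\pi_\alpha$ be the projection of $x-F(x)/\alpha$ onto $K$, and put*

$$\xi=\pi_\gamma-\pi_\alpha,\qquad\zeta=\gamma(x-\pi_\gamma)-\alpha(x-\pi_\alpha).\tag{8}$$

*Then $\xi_i\zeta_i\ge0$ for all $i$, and*

$$\frac{\gamma-\alpha}2\|x-\pi_\gamma\|^2\le H(x)\le\frac{\gamma-\alpha}2\|x-\pi_\alpha\|^2.\tag{9}$$

*The point $x$ solves (1) if and only if $H(x)=0$, and then $\pi_\alpha=\pi_\gamma=x$. If $F$ is $C^1$ near $x$, then*

$$\nabla H(x)=\nabla F(x)^T\xi+\zeta.\tag{10}$$

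## 3. Smoothing Approximations of Piecewise Affine P-Functions

In this section we determine the kink patterns for which the $P_0$-property can always be preserved. We begin with a criterion of a known type (compare [14]) and with the case of independent kinks.

**Proposition 5.** *The mapping (4) is a uniform $P$-function if and only if $J(t)$ is a $P$-matrix for every attained $t$.*

*Proof.* These matrices are the matrices of the pieces of $F$, so necessity follows from Lemma 1.

Conversely, choose $\varepsilon>0$ so that all pieces of $\hat F=F-\varepsilon I$ still have $P$-matrices. Suppose that $x\ne x'$ violate the $P_0$-condition for $\hat F$, and let $S=\{i:x_i\ne x_i'\}$. Then $\hat F_S(x)-\hat F_S(x')=-D(x_S-x_S')$ for a positive diagonal matrix $D$. With the other coordinates fixed, the mapping $x_S\mapsto\hat F_S(x)+Dx_S$ is therefore not injective. This contradicts Lemma 2, so $\hat F$ is a $P_0$-function.

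Suppose that (3) fails for every $\beta$. Since $F$ is Lipschitz, there are $x^k$ and $s^k\ne0$ such that

$$\frac{s^k}{\|s^k\|}\to v\ne0,\qquad\frac{F(x^k+s^k)-F(x^k)}{\|s^k\|}\to w,\qquad v_iw_i\le0\quad\forall i.$$

Setting to zero the coordinates of $s^k$ outside the support of $v$ changes neither limit. The $P_0$-property of $\hat F$ then gives an index $i$ with $v_i\ne0$ and $v_iw_i\ge\varepsilon v_i^2$, a contradiction. $\square$

**Proposition 6.** *Let $F$ be a uniform $P$-function with an independent pattern, and let $F_\mu$ be a standard smoothing. There is a compact set of $P$-matrices that contains $\nabla F_\mu(x)$ for all $x$ and all sufficiently small $\mu$.*

*Proof.* For $w\in\mathbb R^p$, let $Q(w)$ be the face of $[-1,1]^m$ on which $t_i=\operatorname{sgn}a_i(w)$ whenever $a_i(w)\ne0$. By independence, every vertex of $Q(w)$ is attained near $w$. Proposition 5 and the separate affinity of the minors show that $J(t)$ is a $P$-matrix throughout $Q(w)$. The union $Q^*$ of these finitely many faces is compact, so the same holds on a compact neighborhood of $Q^*$.

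We have $\nabla F_\mu(x)=J(t)$ with $t_i=\theta_{i,\mu}'(a_i(\Lambda x))$. It therefore suffices to show that every limit $t$ of vectors $(\theta'_{i,\mu_k}(a_i(w^k)))_i$, with $\mu_k\to0$, lies in $Q^*$.

Pass to a subsequence with $a_i(w^k)\to c_i\in[-\infty,\infty]$, and let $Z=\{i:c_i=0\}$. The affine mapping $(a_i)_{i\in Z}$ has closed range, and its linear part has a bounded right inverse on its range. Hence there are common zeros $\tilde w^k$ of these functions with $\|\tilde w^k-w^k\|\to0$. For $i\notin Z$ and large $k$, (7) gives $t_i=\operatorname{sgn}c_i=\operatorname{sgn}a_i(\tilde w^k)$. Thus $t\in Q(\tilde w^k)$. $\square$

We turn to dependent kinks. Fix $d\ge2$. For $y=(y_1,\dots,y_d)\in\mathbb R^d$ we always write

$$y_0=-(y_1+\dots+y_d),$$

and we consider the pattern $(y_0,y_1,\dots,y_d)$. The sign vectors $\mathbf 1$ and $-\mathbf 1$ are not attained. Let $Q=[-1,1]^{d+1}$ and

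$$\Delta_+(t)=-(t_0+t_d)\prod_{j=1}^{d-1}(1+t_j),\qquad\Delta_-(t)=(t_0+t_1)\prod_{j=2}^{d}(1-t_j).\tag{11}$$

Among the vertices of $Q$, the polynomial $\Delta_+$ is negative only at $\mathbf 1$, and $\Delta_-$ only at $-\mathbf 1$. Inside $Q$, however, their regions of negativity overlap and join these two vertices. We will realize positive multiples of both polynomials as principal minors of one mapping, keeping all its other principal minors nonnegative.

For $\kappa>0$ and $v=(v_0,\dots,v_d)$, define linear mappings $h^\pm(y,v)\in\mathbb R^d$ by

$$\begin{aligned}
h_1^+&=y_1+v_1,&\qquad h_1^-&=v_1-v_0-\kappa y_2,\\
h_j^+&=y_j+v_j-\kappa y_{j-1},&h_j^-&=y_j-v_j-\kappa y_{j+1}\quad(1<j<d),\\
h_d^+&=v_0-v_d-\kappa y_{d-1},&h_d^-&=y_d-v_d.
\end{aligned}\tag{12}$$

Define $\ell=(\ell_0,\dots,\ell_d)$ by

$$\ell_1(y)=y_1+y_d,\qquad\ell_d(y)=-y_1-y_d,\qquad\ell_i(y)=y_d-y_1\quad(i\ne1,d).\tag{13}$$

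Given $T\subset\{0,\dots,d\}$ and $t\in\mathbb R^{d+1}$, substitute

$$v_i=t_iy_i\quad(i\in T),\qquad v_i=\ell_i(y)\quad(i\notin T).\tag{14}$$

Let $V^\pm(t,T)$ be the matrix of the resulting linear mapping $y\mapsto h^\pm(y,v)$. Let $A^+$ be the $d\times d$ matrix with $-1$ on the subdiagonal and zeros elsewhere, and let $A^-=(A^+)^T$. Then $V^\pm(t,T)-\kappa A^\pm$ does not depend on $\kappa$.

**Proposition 7.** *If $T=\{0,\dots,d\}$, then $\det V^\pm(t,T)=\Delta_\pm(t)$ for all $t$. If $\kappa$ is sufficiently large, then $\det V^\pm(t,T)\ge0$ for every other $T$ and every $t\in Q$.*

*Proof.* Consider $V^+$, and suppose first that $\{1,\dots,d-1\}\subset T$. The matrix is lower triangular, with diagonal entries

$$1+t_1,\ \dots,\ 1+t_{d-1},\quad\frac{\partial v_0}{\partial y_d}-\frac{\partial v_d}{\partial y_d}.$$

If $0,d\in T$, the last entry is $-t_0-t_d$, which gives $\Delta_+$. For $t\in Q$, both partial derivatives lie in $[-1,1]$. The first equals $1$ if $0\notin T$, and the second equals $-1$ if $d\notin T$. In either case the determinant is nonnegative.

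Otherwise, let $j$ be the smallest element of $\{1,\dots,d-1\}\setminus T$. The first $j-1$ rows involve only $y_1,\dots,y_{j-1}$. Hence the determinant is $\prod_{1\le i<j}(1+t_i)$ times the principal minor on $\{j,\dots,d\}$.

This minor is a polynomial in $\kappa$ of degree at most $d-j$, with coefficients bounded on $Q$. The coefficient of $\kappa^{d-j}$ comes from the cyclic permutation that uses all subdiagonal entries and the entry $(j,d)$. That entry is $\partial\ell_j/\partial y_d=1$, so the coefficient is $(-1)^{d-j}(-1)^{d-j}=1$. The minor is thus positive for large $\kappa$.

Finally, reverse the order of the indices $1,\dots,d$ and change the signs of $v$ and $t$. This turns $h^-$ into $h^+$ and $\Delta_-$ into $\Delta_+$, and it preserves the form of (13) and (14). The assertions for $V^-$ follow. $\square$

Next we combine the two systems. Let $S_+=\{1,\dots,d\}$ and $S_-=\{d+1,\dots,2d\}$. Call $S\subset\{1,\dots,2d\}$ *ordinary* if $1\le|S|\le d$ and $S\ne S_\pm$. We choose $d\times d$ matrices $R^\pm$ and $C^\pm$, independent of $\kappa$, such that

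$$W=\begin{pmatrix}R^+A^+\\R^-A^-\end{pmatrix},\qquad C=\begin{pmatrix}C^+&C^-\end{pmatrix}$$

satisfy the following conditions:

(R1) $c_\pm:=\det(R^\pm C^\pm)>0$;

(R2) the principal minor of $WC$ on each ordinary set is positive.

Such a choice is possible. As $R^\pm$ vary, the rows of $R^+A^+$ are arbitrary vectors of $e_d^\perp$, and those of $R^-A^-$ are arbitrary vectors of $e_1^\perp$. Any $r$ rows of the first group and $d-r$ rows of the second, with $0<r<d$, can thus be made equal to $e_1,\dots,e_d$. Their determinant is therefore a nonzero polynomial in $R^\pm$.

Choose invertible $R^\pm$ at which none of these polynomials vanishes. Every ordinary set is contained in one of these sets of $d$ rows, so (R2) holds for $C=W^T$. For this $C$, the matrices $R^\pm C^\pm$ are singular. Every singular matrix is a limit of matrices with positive determinant, so a small perturbation of $C$ gives (R1) and retains (R2).

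Put $n=3d+1$ and write $x=(z,u)\in\mathbb R^{2d}\times\mathbb R^{d+1}$. Define

$$F^0(z,u)=\begin{pmatrix}R^+h^+(y,v)\\R^-h^-(y,v)\\\big(v_i-|y_i|\big)_{i=0}^d\end{pmatrix},\qquad y=Cz,\quad v=u+\ell(y).\tag{15}$$

This mapping is positively homogeneous and has the pattern $(y_0,\dots,y_d)$. Each absolute value occurs in exactly one component, and no component contains two of them. Let $J_0(t)$ be its matrix (5). Let $I_\pm$ consist of $S_\pm$ together with all the indices of $u$.

**Proposition 8.** *The principal minors of $J_0(t)$ on $I_\pm$ equal $c_\pm\Delta_\pm(t)$ for all $t\in\mathbb R^{d+1}$. If $\kappa$ is sufficiently large, all other principal minors are nonnegative for $t\in Q$.*

*Proof.* Consider the principal submatrix belonging to the variables $(z_S,u_T)$. Its block for $u_T$ is the identity, so its determinant is $1$ if $S$ is empty. Otherwise, taking the Schur complement of this block amounts to the substitution (14). The minor therefore equals the principal minor on $S$ of $VC$, where

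$$V=\begin{pmatrix}R^+V^+(t,T)\\R^-V^-(t,T)\end{pmatrix}.$$

If $|S|>d$, this minor is zero. If $S$ is ordinary, it is positive for large $\kappa$ by (R2), because $V/\kappa\to W$ uniformly for $t\in Q$. If $S=S_\pm$, it equals $c_\pm\det V^\pm(t,T)$, and Proposition 7 applies. $\square$

Fix such a $\kappa$. We will restrict mappings to a slice transversal to the kinks, using

$$Xy=\big((C^+)^{-1}y,\ 0,\ -\ell(y)\big),\qquad B_\rho=\Big\{y\in\mathbb R^d:\sum_{i=0}^d|y_i|\le\rho\Big\}.\tag{16}$$

At $x=Xy$ we have $Cz=y$ and $v=0$.

**Proposition 9.** *There is $\eta>0$ with the following property. Let $r>0$, and let $\tilde F:\mathbb R^n\to\mathbb R^n$ be a $C^1$ mapping such that, for all $\|x\|\le r$,*

$$\|\tilde F(x)-F^0(x)\|\le\eta r,\qquad\operatorname{dist}\big(\nabla\tilde F(x),J_0(\mathbb R^{d+1})\big)\le\eta.\tag{17}$$

*Then $\nabla\tilde F(x)$ has a negative principal minor at some $x$ with $\|x\|\le r$.*

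*Proof.* By homogeneity we may take $r=1$. The implied constants below depend only on $F^0$, and $\eta\le1$.

Fix $\rho$ with $\|Xy\|\le1$ on $B_\rho$. Let $\bar t_1=-\frac12$, $\bar t_d=\frac12$, and $\bar t_i=0$ for the other indices. Denote the last $d+1$ components of $\tilde F$ by $\tilde F_{[0]},\dots,\tilde F_{[d]}$, and put

$$\psi(y)=-\sum_{i=0}^d\tilde F_{[i]}(Xy)-\sum_{i=0}^d\bar t_iy_i.$$

On $B_\rho$ we have $\psi(y)=\sum_i(|y_i|-\bar t_iy_i)+O(\eta)$. Thus $\psi(0)=O(\eta)$, while $\psi\ge\rho/2-O(\eta)$ on the boundary. For small $\eta$, the function $\psi$ has an interior minimizer $\bar y$.

Write $\nabla\tilde F(X\bar y)=J_0(t)+O(\eta)$. Row $[i]$ of $J_0(t)X$ is the functional $y\mapsto-t_iy_i$. Hence

$$0=\frac{\partial\psi}{\partial y_j}(\bar y)=t_j-\bar t_j-t_0+O(\eta),\quad j=1,\dots,d.$$

With $\tau=t_0$, it follows that

$$\nabla\tilde F(X\bar y)=J_0(\bar t+\tau\mathbf 1)+O(\eta).\tag{18}$$

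The coefficient of $\tau$ in this matrix has rank at most $d$, since it factors through $C$. All minors of $J_0(\bar t+\tau\mathbf 1)$ are therefore polynomials in $\tau$ of degree at most $d$. Expanding determinants in (18), we see that the principal minors of $\nabla\tilde F(X\bar y)$ on $I_\pm$ equal

$$c_\pm\Delta_\pm(\bar t+\tau\mathbf 1)+O(\eta)(1+|\tau|)^d.\tag{19}$$

Choose the plus sign if $\tau\ge0$ and the minus sign otherwise. By (11),

$$\Delta_\pm(\bar t+\tau\mathbf 1)=-\big(\tfrac12+2|\tau|\big)\big(\tfrac12+|\tau|\big)(1+|\tau|)^{d-2}\le-\tfrac14(1+|\tau|)^d.$$

So (19) is negative for that sign once $\eta$ is small, whatever the value of $\tau$. $\square$

We can now state the obstruction.

**Theorem 10.** *Let $d\ge2$ and let $\varepsilon>0$ be sufficiently small. Then $F=F^0+\varepsilon I$ is a piecewise linear uniform $P$-function on $\mathbb R^{3d+1}$. Let $F_\mu$ be any consistent or termwise smoothing of $F$, and let $r>0$. For all sufficiently small $\mu$ and every $\delta\in[0,\varepsilon]$, the matrix $\nabla F_\mu(x)+\delta I$ has a negative principal minor at some $x$ with $\|x\|\le r$. In particular, $F_\mu$ is not a $P_0$-function.*

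*Proof.* An attained sign vector $t$ differs from $\pm\mathbf 1$, so $\Delta_\pm(t)\ge0$. By Proposition 8, $J_0(t)$ is a $P_0$-matrix. Lemma 1 and Proposition 5 show that $F$ is a uniform $P$-function.

Let $J=J_0+\varepsilon I$. In the termwise case, $\nabla F_\mu(x)\in J(\mathbb R^{d+1})$. For the consistent case, the placement of the absolute values in (15) gives

$$\partial_CF(x)=\{J(t):t\in Q,\ t_iy_i=|y_i|\text{ for }i=0,\dots,d\},\qquad y=Cz.\tag{20}$$

By (6) and compactness, $\operatorname{dist}(\nabla F_\mu(x),J(Q))\to0$ uniformly for $\|x\|\le r$.

Take $\varepsilon\le\eta/(4\sqrt n)$. In both cases, $\tilde F=F_\mu+\delta I$ satisfies (17) for all small $\mu$ and all $\delta\in[0,\varepsilon]$. Proposition 9 and Lemma 1 give the result. $\square$

*Example 11.* For $d=2$, take

$$\kappa=10,\quad R^+=\begin{pmatrix}0&-1\\1&-1\end{pmatrix},\quad R^-=\begin{pmatrix}-1&1\\-1&0\end{pmatrix},\quad C=\begin{pmatrix}2&2&1&0\\0&1&2&2\end{pmatrix}.$$

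With $y=Cz$, $v_0=u_0-y_1+y_2$, $v_1=u_1+y_1+y_2$, and $v_2=u_2-y_1-y_2$, the mapping is

$$F^0(z,u)=\begin{pmatrix}10y_1-v_0+v_2\\11y_1-v_0+v_1+v_2\\11y_2+v_0-v_1-v_2\\10y_2+v_0-v_1\\v_0-|y_1+y_2|\\v_1-|y_1|\\v_2-|y_2|\end{pmatrix}.\tag{21}$$

This $\kappa$ is large enough. On $Q$, the entries of $V-\kappa W$ have modulus at most $4$, which makes the ordinary minors positive. The trailing minor in the proof of Proposition 7 is at least $\kappa-6$. The two exceptional minors are $-2(1+t_1)(t_0+t_2)$ and $2(1-t_2)(t_0+t_1)$.

Since Theorem 10 covers every $d\ge2$, it yields a complete classification of patterns.

**Theorem 12.** *For a kink pattern $a$, the following statements are equivalent.*

*(a) The pattern $a$ is independent.*

*(b) For every uniform $P$-function with pattern $a$ and every standard smoothing, all Jacobians of $F_\mu$ are $P$-matrices when $\mu$ is sufficiently small.*

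*(c) Every uniform $P$-function with pattern $a$ has a consistent or termwise smoothing such that $F_\mu$ is a $P_0$-function for some sequence of values $\mu\downarrow0$.*

*Proof.* Proposition 6 shows that (a) implies (b), and Lemma 1 shows that (b) implies (c).

Suppose that (a) fails. Choose a minimal subfamily of $a$ with a common zero and dependent gradients. Two distinct intersecting hyperplanes have independent normals, so this subfamily has $d+1\ge3$ members. After multiplication by nonzero constants, they become functions $y_0,\dots,y_d$ with sum zero, and the gradients of $y_1,\dots,y_d$ are independent. Complete $y_1,\dots,y_d$ to affine coordinates $(y,w')$ on $\mathbb R^p$.

With $F$ from Theorem 10, the mapping $(x,w')\mapsto(F(x),w')$ is a uniform $P$-function with pattern $a$. Given a consistent or termwise smoothing of it, set $w'=0$ and keep the first $3d+1$ components. The result is a smoothing of $F$ of the same kind, and its Jacobians are principal submatrices of the original ones. Theorem 10 shows that (c) fails. $\square$

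**Corollary 13.** *Statements (b) and (c) hold for every pattern with at most two kinks, so the number of absolute values in (21) is minimal among mappings (4). For the pattern of differences $w_i-w_j$ along the edges of a simple graph, they hold if and only if the graph is a forest.*

*Proof.* A pattern with at most two kinks is independent. The edge differences all vanish at $w=0$, and their gradients are independent exactly when the graph has no cycle. $\square$

## 4. Gap Functions and Error Bounds for the Smoothed Problems

We now examine the effect of Section 3 on the D-gap function. Let $H_\mu$ denote the function $H$ of (2) formed with $F_\mu$ in place of $F$. A smoothing gradient method drives both $\mu$ and $\nabla H_\mu(x)$ to zero, so we ask whether these two quantities control the distance to the solution.

**Theorem 14.** *Let $F$ be a uniform $P$-function of the form (4), let $K$ be a box, and let $\bar x$ solve (1).*

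*(i) For any pattern, there is $c>0$ such that, at every $x$ where no $a_i(\Lambda x)$ vanishes,*

$$\|x-\bar x\|\le c\sqrt{H(x)},\qquad\sqrt{H(x)}\le c\|\nabla H(x)\|.\tag{22}$$

*(ii) If the pattern is independent and the smoothing is standard, there is $c>0$ such that, for all $x$ and all sufficiently small $\mu$,*

$$\|x-\bar x\|\le c\Big(\sqrt{H_\mu(x)}+\mu\Big),\qquad\sqrt{H_\mu(x)}\le c\|\nabla H_\mu(x)\|.\tag{23}$$

*Proof.* We adapt the argument for smooth mappings in [6], beginning with (ii). Let $\mathcal P$ be the compact set in Proposition 6. If $A\in\mathcal P$, $A^T\xi+\zeta=0$, and $\xi_i\zeta_i\ge0$ for all $i$, then Lemma 1 gives $\xi=\zeta=0$. By compactness and homogeneity, there is $c_1>0$ such that

$$\|A^T\xi+\zeta\|\ge c_1(\|\xi\|+\|\zeta\|)$$

whenever $A\in\mathcal P$ and all $\xi_i\zeta_i\ge0$. Apply Lemma 4 to $F_\mu$. Since $(\gamma-\alpha)(x-\pi_\alpha)=\zeta+\gamma\xi$, the second inequality in (23) follows from (9) and (10).

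For the first inequality, put $\pi=\pi_\gamma$. The vectors $\gamma(x-\pi)-F_\mu(x)$ and $-F(\bar x)$ are normal to $K$ at $\pi$ and $\bar x$, respectively. Because $K$ is a box, for every $i$ we have

$$(\pi_i-\bar x_i)\big(F_i(\pi)-F_i(\bar x)\big)\le(\pi_i-\bar x_i)\big(\gamma(x-\pi)+F(\pi)-F_\mu(x)\big)_i.$$

Let $L$ be a Lipschitz constant of $F$. From (3) and (S3),

$$\beta\|\pi-\bar x\|\le(\gamma+L)\|x-\pi\|+\mu\sum_i\|b_i\|.$$

Together with (9), this proves (ii).

For (i), use the same argument with $F$ in place of $F_\mu$ and $\mu=0$. Here $\mathcal P$ is the finite set of matrices $J(t)$ with $t$ attained. $\square$

With dependent kinks, (22) survives but (23) need not. To prove this for problems chosen before the smoothing, we need an intersection property. We return to the notation $Q$, $X$, and $B_\rho$ of Section 3.

**Proposition 15.** *Let $\Gamma\subset Q$ be a continuous path from $t^-$ to $t^+$, where $\min_it_i^-=-1$ and $\max_it_i^+=1$. Put*

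$$\omega=\tfrac12\max_{t\in\Gamma}\big(\max_it_i-\min_it_i\big).$$

*Let $\sigma:B_\rho\to Q$ be continuous, with $\sum_{i=0}^d\sigma_i(y)y_i>\omega\rho$ on the boundary of $B_\rho$. Then $\sigma(B_\rho)$ meets $\Gamma$.*

*Proof.* Identify $y$ with $(y_0,\dots,y_d)\in\mathbf 1^\perp$. Extend $\Gamma$ by the segments $[t^--3\cdot\mathbf 1,\,t^-]$ and $[t^+,\,t^++3\cdot\mathbf 1]$, and parametrize the result by $g:[0,1]\to\mathbb R^{d+1}$. The new points lie outside $Q$. Since $\sum_iy_i=0$, we have $\langle g(s),y\rangle\le\omega\rho$ for all $s$ and all $y\in B_\rho$.

Put $\Phi(y,s)=\sigma(y)-g(s)$. Lemma 3, applied on $B_\rho\times[0,1]$, gives a point $(y,s)$ such that

$$\langle\Phi(y,s),y'-y\rangle\ge0,\qquad\langle\Phi(y,s),\mathbf 1\rangle(s-s')\ge0\tag{24}$$

for all $y'\in B_\rho$ and $s'\in[0,1]$.

If $y$ were on the boundary, then $\langle\Phi,y\rangle>0$, contrary to (24) with $y'=0$. So $y$ is interior, and $\Phi(y,s)$ is a multiple of $\mathbf 1$. Next, $\langle\Phi,\mathbf 1\rangle$ is positive at $s=0$ and negative at $s=1$. Thus (24) forces $0<s<1$ and $\langle\Phi,\mathbf 1\rangle=0$. Hence $\sigma(y)=g(s)$. This point lies in $Q$, and therefore in $\Gamma$. $\square$

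**Theorem 16.** *Let $F=F^0+\varepsilon I$ be as in Theorem 10, with $\varepsilon$ sufficiently small. There are vectors $q^\pm,l^\pm$ such that the two complementarity problems*

$$\mathrm{VIP}\big(F+q^\pm,\ l^\pm+\mathbb R^n_+\big)\tag{25}$$

*have the following properties.*

*(i) Each has a unique solution, which is not the origin, and each satisfies (22).*

*(ii) Let $F_\mu$ be any consistent smoothing of $F$, and let $H_\mu^\pm$ be the D-gap functions formed with $F_\mu+q^\pm$. For at least one of the two signs, there are $\mu_k\downarrow0$ and $x^k\to0$ with $\nabla H^\pm_{\mu_k}(x^k)\to0$.*

*Proof.* We first construct a path in $Q$, then the two problems, and finally the sequence.

*Step 1.* Let $D_\pm(t)$ be the principal minors of $J(t)=J_0(t)+\varepsilon I$ on $I_\pm$. For $\varepsilon=0$, both vanish at $t=0$, where their gradients $-c_+(e_0+e_d)$ and $c_-(e_0+e_1)$ are independent. For small $\varepsilon>0$, the implicit function theorem gives an interior point $t^*$ of $Q$ with $D_+(t^*)=D_-(t^*)=0$.

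Expand $D_\pm$ in powers of $\varepsilon$. The coefficients are sums of principal minors of $J_0(t)$, and the leading coefficient is $1$. Proposition 8 gives $D_\pm>c_\pm\Delta_\pm$ on $Q$. By (11), for $t\in Q$,

$$D_+(t)=0\ \Longrightarrow\ \min_it_i>-1,\qquad D_-(t)=0\ \Longrightarrow\ \max_it_i<1.\tag{26}$$

Since $D_\pm(t^*)=0$, there are vectors $\xi^\pm\ne0$, supported in $I_\pm$, such that $\zeta^\pm=-J(t^*)^T\xi^\pm$ vanishes on $I_\pm$. The gradients of $y_0,\dots,y_d$ span only $d$ dimensions. By (5), the affine mapping $t\mapsto J(t)^T\xi^\pm$ is therefore constant on some line through $t^*$. Let $t^\pm$ be a point where this line meets the boundary of $Q$. Then

$$J(t)^T\xi^\pm+\zeta^\pm=0,\quad\forall t\in[t^*,t^\pm].\tag{27}$$

In particular, $D_\pm=0$ on the corresponding segment. By (26), the path $\Gamma=[t^-,t^*]\cup[t^*,t^+]$ satisfies the assumptions of Proposition 15 with $\omega<1$.

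*Step 2.* For each sign, define

$$\begin{aligned}
q_i^\pm&=\frac{\alpha\gamma}{\gamma-\alpha}\,\xi_i^\pm,&\quad l_i^\pm&=-\frac{|q_i^\pm|}\alpha&\quad&(i\in I_\pm),\\
l_i^\pm&=-\frac{\zeta_i^\pm}{\gamma-\alpha},&q_i^\pm&=\gamma|l_i^\pm|&&(i\notin I_\pm).
\end{aligned}\tag{28}$$

Evaluate the projections for (25) at $x=0$, where $F(0)=0$. For $i\in I_\pm$, their $i$th coordinates are $-q_i^\pm/\alpha$ and $-q_i^\pm/\gamma$. For $i\notin I_\pm$, both equal $l_i^\pm$. The vectors (8) at the origin are thus exactly $\xi^\pm$ and $\zeta^\pm$. Since $\xi^\pm\ne0$, the origin is not a solution. Lemma 3 and Theorem 14 complete (i).

*Step 3.* Let $F_\mu$ be consistent. The mapping $J$ is affine and injective. Hence there is a unique $\sigma_\mu(y)\in Q$ minimizing $\|\nabla F_\mu(Xy)-J(t)\|$ over $t\in Q$, and it depends continuously on $y$. From (6), (20), and compactness,

$$\nabla F_\mu(Xy)-J(\sigma_\mu(y))\to0,\qquad\sum_{i=0}^d\sigma_{\mu,i}(y)y_i\to\sum_{i=0}^d|y_i|$$

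as $\mu\downarrow0$, uniformly on each $B_\rho$. Since $\omega<1$, Proposition 15 applies to $\sigma_\mu$ on $B_\rho$ for all small $\mu$.

Taking $\rho=1/k$, we obtain $\mu_k\downarrow0$, $x^k\to0$, and $t^k\in\Gamma$ with $\nabla F_{\mu_k}(x^k)-J(t^k)\to0$. Along a subsequence, all $t^k$ lie on the same one of the two segments. Choose the corresponding sign.

We have $F_{\mu_k}(x^k)\to0$, so the vectors (8) for the smoothed problem at $x^k$ tend to $\xi^\pm$ and $\zeta^\pm$. By (10) and (27),

$$\nabla H^\pm_{\mu_k}(x^k)=J(t^k)^T\xi^\pm+\zeta^\pm+o(1)\to0.\qquad\square$$

By (7) and (20), every standard smoothing of this $F$ is consistent, so independence cannot be dropped from Theorem 14(ii). Theorem 16 concerns the stationarity test: a small $\mu$ and a small gradient do not certify closeness to the solution. It does not assert that a particular descent method generates the sequence $x^k$.
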